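# A SHARP ANTENNA CONDITION FOR ARTIFICIAL NOISE TO ACHIEVE MIMO SECRECY CAPACITY WITH ENERGY HARVESTING AT HIGH POWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an $N_t$-antenna transmitter that sends a secret message to an $N_r$-antenna information receiver with a known channel. It also powers any number of $N_e$-antenna energy receivers (ERs), whose channels are only known to lie in a compact set. The standard design adds Gaussian artificial noise to a Gaussian signal and optimizes the two covariances. We ask whether another code can do better. Assume $N_t>N_e$, full-rank joint channels, and constraints that allow a fixed fraction of the power in every direction. If $N_t=N_r+N_e$, we prove that the optimized design achieves the secrecy capacity exactly at all powers above a finite threshold, with no degradedness or saddle-point assumption. For every other such antenna configuration, we give an instance in which the design is strictly suboptimal at all large powers. With norm-bounded errors and only total power and energy constraints, exact optimality extends to $N_t>N_r+N_e$ if there is one ER (or one coalition), or if the nominal channels are mutually orthogonal.

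***Index Terms*—** Physical-layer security, energy harvesting, artificial noise, compound wiretap channel

## 1. INTRODUCTION

In simultaneous wireless information and power transfer, one signal serves both receivers that decode it and receivers that harvest it. The energy receivers (ERs) usually have the stronger channels, which makes them natural eavesdroppers. Liu, Zhang and Chua [1] protected the information receiver (IR) with artificial noise (AN) [2], which jams and charges the ERs at once. Li, Ma and So [3] treated multi-antenna ERs with norm-bounded channel errors. For a single-antenna IR, they found the best Gaussian signal and AN covariances by a line search over convex programs. The value so computed is an achievable rate. Whether it is the secrecy capacity is a question about a non-degraded compound wiretap channel, for which no general single-letter formula is known.

In this work, we study that question at high but finite power, and we allow the IR to have several antennas. Theorem 1 gives an explicit rate threshold above which no code beats the Gaussian AN design. It requires that the IR and any one ER jointly observe all transmit dimensions, and it holds for arbitrary compact channel sets and covariance constraints. Corollary 1 extends it to larger arrays in two cases of the model in [3]. Theorem 2 shows that the antenna condition is sharp. Under the regularity assumptions of Sec. 2, with $N_t>N_e$ and large power $P$, the loss of the Gaussian design is as follows.

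| Antennas | Gap to the secrecy capacity |
|---|---|
| $N_t<N_r+N_e$ | can be one bit or more in the limit |
| $N_t=N_r+N_e$ | exactly zero |
| $N_t>N_r+N_e$ | $O(1/P)$, and can be of exactly this order |

We now review the closest results. For one known eavesdropper, the capacity was found in [4, 5], and receiver-side power constraints were added in [6]. For compound channels, it is known under degradedness [7], for parallel channels [8], and for uncertainty sets that admit a saddle point, so that one worst eavesdropper determines the answer [9, 10]. Degrees of freedom are studied in [11]. Theorem 1 covers channels of none of these types, on which AN is indispensable (Example 1).

Our converse builds on channel enhancement [5], on auxiliary receivers in the spirit of [12], and on the concavity of mutual information in the matrix signal-to-noise ratio [13, 14]. It introduces one auxiliary receiver per worst-case channel. The main step shows that whatever a non-Gaussian code gains at these receivers, it loses against the eavesdroppers.

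## 2. SYSTEM MODEL AND PROBLEM STATEMENT

The IR and an eavesdropper with channel $G$ receive

$$y(t)=H^Hx(t)+n(t),\qquad z_G(t)=G^Hx(t)+v(t).\tag{1}$$

The noises are i.i.d. $\mathcal{CN}(0,I)$, and $H\in\mathbb C^{N_t\times N_r}$ is known. The matrix $G$ is constant over the block and belongs to a compact set $\mathcal G\subset\mathbb C^{N_t\times N_e}$. Logarithms are natural.

A code maps a uniform message $\omega$, possibly at random, to $X=[x(1),\dots,x(n)]$. Its covariance $S=\frac1n\mathbb E[XX^H]$ must lie in a nonempty compact set $\mathcal S\subset\{S\succeq0:\operatorname{Tr}S\le P\}$. The secrecy capacity $C_s$ is the supremum of the rates at which the error probability and $\frac1n\sup_GI(\omega;Z_G)$ can both tend to zero. We write $\Lambda=1+P\|H\|^2$, with $\|\cdot\|$ the spectral norm.

The main instance, taken from [3], will be called the *basic model*. There, ER $k$ has a channel in

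$$\mathcal B_k=\{G:\|G-\bar G_k\|_F\le\epsilon_k\},\qquad k=1,\dots,K,\tag{2}$$

and $\mathcal S$ is defined by the power and energy constraints

$$\operatorname{Tr}S\le P,\qquad \min_{G\in\mathcal B_k}\operatorname{Tr}(G^HSG)\ge\eta_k\quad\forall k.\tag{3}$$

For non-colluding ERs, $\mathcal G=\bigcup_k\mathcal B_k$. If all ERs collude, $\mathcal G$ consists of the matrices $[G_1,\dots,G_K]$ with $G_k\in\mathcal B_k$, and $N_e$ counts all their antennas. The optional per-antenna and interference constraints of [3] only change $\mathcal S$.

We use the compound wiretap coding theorem [7], extended to continuous alphabets and compact sets in [9]. For any $n$ and any pair $(U,X)$ with $\frac1n\mathbb E[XX^H]\in\mathcal S$, it gives

$$C_s\ge\tfrac1n\inf_{G\in\mathcal G}\,[I(U;Y)-I(U;Z_G)].\tag{4}$$

For finite $\mathcal G$, both terms may be conditioned on a time-sharing variable. To meet the covariance constraint exactly, scale the input down slightly and append $N_t$ deterministic symbols that supply the missing covariance.

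The AN design sends $x=s+z$ with independent $s\sim\mathcal{CN}(0,W)$ and $z\sim\mathcal{CN}(0,\Sigma)$. Its best rate is

$$R^\star=\max_{W,\Sigma\succeq0,\ W+\Sigma\in\mathcal S}\ \min_{G\in\mathcal G}\ [I(s;y)-I(s;z_G)]\ \le\ C_s.\tag{5}$$

For $N_r=1$, this is the problem solved in [3]. Our problem is to decide when $C_s=R^\star$.

For high-power statements we fix the channels and let $\mathcal S$ depend on $P$. Such a family is *regular* if

- $\operatorname{rank}[H,G]=\min\{N_t,N_r+N_e\}$ for all $G\in\mathcal G$, and
- for some fixed $c>0$ and all large $P$, the set $\mathcal S$ contains a matrix $S\succeq cPI$.

## 3. A MATCHING CONVERSE FOR PROBLEM (5)

By Fano's inequality, $C_s=R^\star$ follows if every code satisfies

$$r\triangleq\tfrac1n\inf_{G\in\mathcal G}\,[I(\omega;Y)-I(\omega;Z_G)]\le R^\star.\tag{6}$$

We first express both sides through error covariances, and then compare them.

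### 3.1. An Error-Covariance Reformulation

Fix a code with $S\ne0$, and write $S=\Psi\Psi^H$ with $\Psi$ of full column rank $d$. Then $X=\Psi\tilde X$ almost surely. We replace $X,H,G$ by $\tilde X,\Psi^HH,\Psi^HG$, so that $\mathbb E[XX^H]=nI_d$ and $I+HH^H\preceq\Lambda I$.

For $0\prec E\preceq I$, *receiver $E$* observes $Y_E=(E^{-1}-I)^{1/2}X+N$, with standard Gaussian noise $N$. Thus $E$ is the error covariance of its best symbolwise linear estimate of $X$. The IR and the eavesdroppers are equivalent to the receivers

$$E_0=(I+HH^H)^{-1},\qquad E_G=(I+GG^H)^{-1}.$$

Define

$$f(E)=\tfrac1nI(X;Y_E),\qquad g(E)=\tfrac1nI(X;Y_E\mid\omega),$$

$$L(E)=f(E)-g(E)=\tfrac1nI(\omega;Y_E),\qquad D(E)=-\log\det E-f(E).$$

The quantity $D(E)$ measures how far $Y_E$ is from Gaussian. The following lemma is proved in the Appendix. Monotonicity refers to the semidefinite order.

**Lemma 1.** *The functions $f,g,L,D$ are nonincreasing in $E$, and $g$ is concave in $E^{-1}$. For $\Delta\succeq0$ with $E+\Delta\preceq I$, the decrement $\delta(E;\Delta)=D(E)-D(E+\Delta)$ is nonincreasing in $E$. Moreover, there is a nonincreasing matrix function $J(E)\succeq0$ such that*

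$$\operatorname{Tr}(\Delta J(E+\Delta))\le\delta(E;\Delta)\le\operatorname{Tr}(\Delta J(E)).\tag{7}$$

For $A\in\mathbb C^{d\times N_r}$ with orthonormal columns, put

$$R_G(A)=\log\det(A^HE_GA)-\log\det(A^HE_0A).$$

This is the rate against $G$ of the feasible design $W=\Psi AA^H\Psi^H$, $\Sigma=S-W$. Hence $\min_GR_G(A)\le R^\star$.

A first bound on $r$ comes from giving the eavesdropper's output to the IR. With $\hat E=(E_G^{-1}+HH^H)^{-1}$, Lemma 1 gives

$$r\le L(\hat E)-L(E_G)\le f(\hat E)-f(E_G)\le\log\det(I+H^HE_GH).\tag{8}$$

The eigenvalues of $I+H^HE_GH$ are at most $\Lambda$. Lowering them by 1, one at a time, gives

$$e^r\le\det(H^HE_GH)+N_r\Lambda^{N_r-1}\quad\forall G\in\mathcal G.\tag{9}$$

If $H$ has rank $N_r$, let $A_H$ be an orthonormal basis of its range. Since $H^HE_0H\preceq I$,

$$\det(H^HE_GH)\le e^{R_G(A_H)}.\tag{10}$$

Otherwise this determinant is zero. Therefore, for all channels,

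$$e^{C_s}\le e^{R^\star}+N_r\Lambda^{N_r-1}.\tag{11}$$

Our task is to remove the last term.

### 3.2. A Tight Upper Bound

Assume that there are $B\succ0$ and $\kappa\ge1$ such that

$$B\preceq HH^H+GG^H\preceq\kappa B\qquad\forall G\in\mathcal G.\tag{12}$$

By compactness, such a pair exists exactly when every $[H,G]$ has rank $N_t$. The condition survives the change of variables in Sec. 3.1, with the same $\kappa$.

Given $A$, rotate coordinates so that $A=[I;0]$, where a semicolon stacks blocks. Every $E\succ0$ has a unique representation

$$E=\begin{bmatrix}I\\V\end{bmatrix}M\begin{bmatrix}I\\V\end{bmatrix}^H+\begin{bmatrix}0&0\\0&F\end{bmatrix},\qquad M=A^HEA,\quad F\succ0.$$

It satisfies $\det E=\det M\det F$ and

$$[u;w]^HE^{-1}[u;w]=u^HM^{-1}u+(w-Vu)^HF^{-1}(w-Vu).\tag{13}$$

We write $(M_0,V_0,F_0)$ for the blocks of $E_0$, and $(M_G,V_G,F_G)$ for those of $E_G$. For a finite list of channels in $\mathcal G$, we use the index $j\ge1$ in place of $G$. The converse rests on two properties.

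**Property 1.** *If $A$ maximizes $\min_GR_G(A)$, then there are finitely many channels attaining the minimum, and probability weights $\lambda_j$, such that*

$$V_0=\textstyle\sum_j\lambda_jV_j.\tag{14}$$

To see this, note that the formula for $R_G$ depends only on the range of its argument, and

$$R_G([I;\Delta])=R_G(A)+2\operatorname{Re}\operatorname{Tr}(\Delta^H(V_G-V_0))+O(\|\Delta\|^2)$$

uniformly in $G$. Suppose $V_0$ lay outside the convex hull of the compact set of minimizers' $V_G$. A small step in a separating direction would then increase the minimum, which is impossible. Carathéodory's theorem gives a finite list.

**Property 2.** *Assume* (12), *and let $A$ be arbitrary. If finitely many channels in $\mathcal G$ satisfy* (14) *and $M_j\succeq200\kappa M_0$ for all $j$, then $r\le\sum_j\lambda_jR_j(A)$.*

Property 2 is proved in Sec. 3.2.1. Together, the two properties give the main result.

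**Theorem 1.** *Suppose that* (12) *holds and that*

$$e^{R^\star}\ge(200\kappa+N_r)\,\Lambda^{N_r-1}.\tag{15}$$

*Then $C_s=R^\star$.*

*Proof.* Suppose that some code has $r>R^\star$. By (9) and (15), $\det(H^HE_GH)>200\kappa\Lambda^{N_r-1}$ for all $G$. By (10), both $A=A_H$ and a maximizer $A$ of $\min_GR_G$ then satisfy

$$\det(M_0^{-1}M_G)>200\kappa\Lambda^{N_r-1}\quad\forall G.$$

Since $E_G\preceq I\preceq\Lambda E_0$, each of the $N_r$ eigenvalues of $M_0^{-1}M_G$ is at most $\Lambda$. Hence

$$M_G\succeq200\kappa M_0\quad\forall G.\tag{16}$$

Properties 1 and 2, applied at the maximizer, give $r\le\min_GR_G(A)\le R^\star$. This is a contradiction. ∎

*Remark* 1. For $N_r=1$, condition (15) reads $R^\star\ge\log(200\kappa+1)$. Under (12), the whole part of the rate-energy boundary of [3] above this fixed rate is therefore the capacity boundary.

*Remark* 2. In a regular family with $N_t\ge N_r+N_e$, take a Gaussian input with $S\succeq cPI$. In the original coordinates, $\operatorname{Cov}(H^Hx\mid z_G)\succeq cP\,H^H\Pi_G^\perp H$, where $\Pi_G^\perp$ projects onto the orthogonal complement of the range of $G$. By (10) and compactness, $R^\star\ge N_r\log P-O(1)$. So, for any fixed $\kappa$, (15) holds at all large $P$.

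*3.2.1. Proof of Property 2*

We need the following matrix bounds, which are proved in the Appendix. If $d=N_r$, all lower blocks are empty and the argument reads the same.

**Lemma 2.** *Under the hypotheses of Property 2, there is $Q\succ0$ such that, for all $j\ge1$,*

$$V_jM_0V_j^H\preceq Q,\qquad F_j\preceq I-100Q,\qquad F_0\succeq I-2Q.$$

Define the lower blocks

$$F=I-48Q,\qquad F'=I-64Q,\qquad T_j=(V_j-V_0)M_0(V_j-V_0)^H.$$

A lower block is padded with zeros when it is combined with a $d\times d$ matrix. Also let $\Theta_j=[I;V_j]M_0[I;V_j]^H$ for $j\ge0$.

By (14) and convexity, $V_0M_0V_0^H\preceq Q$. We repeatedly use

$$(a+b)(a+b)^H\preceq(1+t)aa^H+(1+1/t)bb^H,\qquad t>0.\tag{17}$$

With $t=1$, this inequality and (14) give

$$T_j\preceq4Q,\qquad\Theta_0\preceq2\Theta_j+2T_j,\qquad\textstyle\sum_j\lambda_jT_j=\sum_j\lambda_j\Theta_j-\Theta_0.\tag{18}$$

All auxiliary receivers below are valid. Indeed, each is positive definite and is at most $24\Theta_j+F+2T_j$ for some $j$. By (17) with $t=2$, and since $M_0\preceq I/200$, this matrix is at most $\operatorname{Diag}(72M_0,\,I-4Q)\prec I$.

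*Step 1: eliminating the message.* Since $2T_j\preceq8Q\preceq F$, we have

$$(V_j-V_0)^HF^{-1}(V_j-V_0)\preceq\tfrac12M_0^{-1}.$$

Average (13) over the receivers $2\Theta_j+F$, expanding $w-V_ju$ around $w-V_0u$. The cross terms cancel by (14), and we obtain

$$\textstyle\sum_j\lambda_j(2\Theta_j+F)^{-1}\preceq(\Theta_0+F)^{-1}.$$

Concavity and monotonicity of $g$ now give $\sum_j\lambda_jg(2\Theta_j+F)\le g(\Theta_0+F)$. As $F\preceq F_0$,

$$L(E_0)\le L(\Theta_0+F)\le\textstyle\sum_j\lambda_j\,[f(\Theta_0+F)-f(2\Theta_j+F)+L(2\Theta_j+F)].$$

Next, $F_j\preceq F$ and $2\Theta_j+F_j\preceq E_j$, so

$$L(2\Theta_j+F)\le L(2\Theta_j+F_j)\le L(E_j)+f(2\Theta_j+F_j)-f(E_j).$$

Combine these two bounds and substitute $f=-\log\det-D$. The determinants of $F$, $F_j$ and $2M_0$ cancel, leaving

$$r\le L(E_0)-\textstyle\sum_j\lambda_jL(E_j)\le\sum_j\lambda_j\,[R_j(A)+a_j-b_j],\tag{19}$$

where

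$$a_j=D(2\Theta_j+F)-D(\Theta_0+F),\qquad b_j=D(2\Theta_j+F_j)-D(E_j).$$

Here $a_j$ is the possible gain of a non-Gaussian code, and $b_j$ is its loss.

*Step 2: the gain is at most the loss.* We pass through one receiver that does not depend on $j$, namely

$$E_*=\operatorname{Diag}(12M_0,\,I-88Q).$$

By (17), $\Theta_j\preceq2\operatorname{Diag}(M_0,Q)$ and $\operatorname{Diag}(M_0,0)\preceq2\Theta_j+2Q$. Consequently,

$$6\Theta_j+F_j\ \preceq\ E_*\ \preceq\ 24\Theta_j+F'\qquad\forall j\ge1.\tag{20}$$

From (18), (7) and $F'+4T_j\preceq F$, we get

$$a_j\le\delta(2\Theta_j+F;2T_j)\le2\operatorname{Tr}(T_jJ(2\Theta_j+F))\le\tfrac12\,\delta(2\Theta_j+F';4T_j).\tag{21}$$

Monotonicity of $D$ gives

$$\delta(2\Theta_j+F';4T_j)\le\delta(2\Theta_j+F';22\Theta_j)+\delta(24\Theta_j+F';4T_j).$$

The first term on the right is at most $\delta(2\Theta_j+F_j;22\Theta_j)\le b_j$, because $F_j\preceq F'$ and $24M_0\preceq M_j$. The second is at most $4\operatorname{Tr}(T_jJ(E_*))$, by (7) and (20). Thus

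$$2a_j\le b_j+4\operatorname{Tr}(T_jJ(E_*)).\tag{22}$$

The left half of (20), together with (7), gives

$$4\operatorname{Tr}(\Theta_jJ(E_*))\le\delta(2\Theta_j+F_j;4\Theta_j)\le b_j.\tag{23}$$

By (18), $\sum_j\lambda_jT_j\preceq\sum_j\lambda_j\Theta_j$. Averaging (22) and applying (23) therefore gives $\sum_j\lambda_ja_j\le\sum_j\lambda_jb_j$. With (19), this proves Property 2. ∎

### 3.3. Larger Transmit Arrays

**Corollary 1.** *In the basic model, suppose that $[H,G]$ has full column rank for every $G\in\mathcal G$. Suppose also that either*

*(a) there is one ER, or all ERs collude; or*

*(b) the ERs do not collude, and the ranges of $H,\bar G_1,\dots,\bar G_K$ are mutually orthogonal.*

*Then there is a finite $\kappa$, depending only on the channels, for which* (15) *implies $C_s=R^\star$. In a regular family, equality holds for all large $P$.*

*Proof.* (a) Let $\Pi$ project onto the range of $[H,\bar G_1,\dots,\bar G_K]$. Then $\Pi H=H$ and $\Pi\mathcal B_k\subset\mathcal B_k$. Replacing $x$ by $\Pi x$ preserves (3) and the IR's output, and does not increase the worst-case leakage. So neither $C_s$ nor $R^\star$ changes when inputs are restricted to this subspace. On it, every $[H,\Pi G]$ is square and invertible, and Theorem 1 applies.

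(b) Split the input space into the $K+1$ ranges and their orthogonal complement. Changing the sign of the input on any of these subspaces preserves feasibility, reliability and the worst-case leakage. Concatenate independent copies of a code over all sign patterns. Since (3) is convex, we may thus assume that $S$ is block diagonal. Let $W$ be its block on the range of $H$, and let $\Sigma=S-W$.

Suppose $r>R^\star$. Fix $k$, and let $\Pi_k$ project onto the range of $[H,\bar G_k]$. Keep only the input $\Pi_kX$ and the channels $\Pi_k\mathcal B_k\subset\mathcal B_k$. This reduced system satisfies (12), with a $\kappa$ that we choose to serve all $k$.

Take $\Psi$ block diagonal and $A=A_H$. Then $V_0=0$, and (16) holds as before. Changing the sign of the component of $G$ in the range of $H$ keeps $G$ in $\Pi_k\mathcal B_k$, preserves $M_G$ and negates $V_G$. Property 2, applied to this pair with equal weights, gives $r\le R_G(A_H)$ for every $G\in\Pi_k\mathcal B_k$.

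The right-hand side is the rate of the design $(W,\Sigma)$ against $G$. Under this design, any $G\in\mathcal B_k$ receives the output of $\Pi_kG$ plus independent noise. So the design achieves at least $r$ against all ERs, which contradicts $r>R^\star$.

The last assertion follows from Remark 2. ∎

## 4. COUNTEREXAMPLES AND CONCLUSIONS

Three examples show the role of the hypotheses. The first two use the key-splitting idea of [7, 8]. When $N_r=1$, the variable $H^Hs$ is sufficient for $y$. Hence any nonzero multiple $u$ of it satisfies

$$I(s;y)-I(s;z_G)\le\log\frac{\operatorname{Var}(u\mid z_G)}{\operatorname{Var}(u\mid y)}.\tag{24}$$

If $H^Hs=0$, the rate is at most zero.

**Example 1 (a threshold is needed).** Let $y=x_1+x_2+n$ and $z_k=3x_k+v_k$ for $k=1,2$, with total power $P$. Theorem 1 gives $C_s=R^\star$ for large $P$. AN is indispensable here, since for $\Sigma=0$ one ER receives at least as much power as the IR. There is also no saddle point at large $P$: either ER alone permits the rate $\log(1+P)$, whereas (8) gives $C_s\le\log(10/9+P/2)$.

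Now let $P\le1/8$, and put $c_k=\operatorname{Cov}(x_k,u)$. Observing $y$ reduces the variance of $u$ by at most $4\max_k|c_k|^2$. Observing $z_k$ reduces it by at least $9|c_k|^2/(1+9P)\ge4|c_k|^2$. So $R^\star=0$ by (24). Yet $C_s\ge\frac12\log(1+P)$, by sending a key from antenna 1 and then the encrypted message from antenna 2.

**Example 2 (too few transmit antennas).** Let $H=I_2$ and $z_k=2x_k+v_k$ for $k=1,2$, with total power $2p$. Sending the key and the encrypted message simultaneously gives $C_s\ge\log(1+p)$.

For a Gaussian design, average the rate over the two ERs. Hadamard's inequality and $\det(I+\Sigma)\ge1+\operatorname{Tr}\Sigma$ bound this average by

$$\sum_{k=1}^2\log\frac{1+S_{kk}}{\sqrt{1+4S_{kk}}}+\log\frac{1+2\operatorname{Tr}\Sigma}{1+\operatorname{Tr}\Sigma}.$$

Since $4(1+t)^2\le(1+4t)(t+4)$ for $t\ge0$, we obtain $R^\star\le\log((p+4)/2)$. The limiting gap is at least $\log2$.

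**Example 3 (one spare transmit antenna).** Put $a_\pm=x_1+x_2\pm x_3$, and consider three perfectly known ERs:

$$y=x_1+n,\qquad z_\pm=2a_\pm+v_\pm,\qquad z_3=x_3+v_3.$$

The total power is $4p$, and the energy demands are $\mathbb E|a_\pm|^2\ge4p$ and $\mathbb E|x_3|^2\ge p$. This is an instance of the basic model, and $S_0=\operatorname{Diag}(2p,p,p)$ is feasible. We claim that, as $p\to\infty$,

$$e^{R^\star}\le p+\tfrac{13}{16}+o(1),\qquad e^{C_s}\ge p+\tfrac56-o(1).\tag{25}$$

Since $5/6>13/16$, the gap is then at least a constant multiple of $1/p$.

*Upper bound on $R^\star$.* Scale $u$ in (24) so that $\mathbb E[u\mid y]=y$. With $\beta=\mathbb E|u-x_1|^2$, we have $\operatorname{Var}(u\mid y)=1+\beta$. Let $\alpha=\frac14\mathbb E|x_1-x_2|^2$. The constraints and the parallelogram law give $\alpha+S_{33}/4\le p$, and hence $\alpha\le3p/4$. Estimating $u$ by $z_\pm/4$ and averaging over the sign, we get for $p>1$

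$$\min_\pm\operatorname{Var}(u\mid z_\pm)\le(\sqrt\alpha+\sqrt\beta)^2+\frac{S_{33}}4+\frac1{16}\le p(1+\beta)+\frac{3p}{4(p-1)}+\frac1{16}.$$

The last step uses $2\sqrt{\alpha\beta}\le\alpha/(p-1)+(p-1)\beta$. This proves the first half of (25).

*Lower bound on $C_s$.* We time-share two inputs in (4), both with covariance $S_0$.

The first input is Gaussian, with auxiliary variable $u=x_1+(x_1-x_2)/(2p)$. Then $\operatorname{Var}(u\mid y)\le1+3/(4p)$. The variable $x_1-a_\pm/2$ is independent of $z_\pm$, has variance $p$, and has covariance $p+3/4$ with $u$. So $\operatorname{Var}(u\mid z_\pm)\ge(p+3/4)^2/p$. Also $\operatorname{Var}(u\mid z_3)\ge2p+2$. The rates are therefore at least $\log(p+3/4)$ against $z_\pm$, and at least $\log(2p)$ against $z_3$.

The second input combines multiple descriptions [15] with soft covering [16]. Under the Gaussian law, set

$$\varrho=I(a_+;y)+\tfrac12I(a_+;a_-\mid y)=\log\frac{1+2p}{1+p}+O(p^{-2}).$$

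The estimate holds because $x_1$, $x_2+x_3$ and $x_2-x_3$ are independent, so the correlation coefficient of $a_+$ and $a_-$ given $y$ is $O(1/p)$.

Draw $X$ with i.i.d. $\mathcal{CN}(0,S_0)$ columns. For each sign, place the sequence $a_\pm^n$ at an independent uniform position in a list of $m=\lceil e^{n\varrho}\rceil$ words. Fill the other positions independently from the same marginal law. The pair of lists, $\mathcal C$, is the time-sharing variable, and $U=X$.

Let $q$ denote the Gaussian block densities. Relative to the law under which $Y$ and all list entries are independent, $(\mathcal C,Y)$ has density

$$\frac1{m^2}\sum_{i,l}\frac{q(a_+(i),a_-(l),Y)}{q(a_+(i))\,q(a_-(l))\,q(Y)}.$$

Its expected logarithm is at least $I(\mathcal C;Y)$. Applying Jensen's inequality to the filler words gives

$$I(\mathcal C;Y)\le\mathbb E\log\Big(1+\sum_\pm\frac{q(a_\pm^n,Y)}{m\,q(a_\pm^n)q(Y)}+\frac{q(a_+^n,a_-^n,Y)}{m^2q(a_+^n)q(a_-^n)q(Y)}\Big).$$

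By the choice of $\varrho$, the logarithm of each of the three fractions is at most a sum of $n$ i.i.d. integrable terms with nonpositive mean. So $I(\mathcal C;Y)=o(n)$, and $I(X;Y\mid\mathcal C)=n\log(1+2p)-o(n)$.

Given $\mathcal C$, each $a_\pm^n$ takes at most $m$ values, and $x_3^n=(a_+^n-a_-^n)/2$ takes at most $m^2$. As $n\to\infty$, the rates are thus at least $\log(1+p)-O(p^{-2})$ against $z_\pm$, and at least $\log(p/2)-o(1)$ against $z_3$.

Use the second input one third of the time. The resulting rate is at least $\log(p+5/6)-O(p^{-2})$ against $z_\pm$, and at least $\log p+\frac13\log2-o(1)$ against $z_3$. This completes the proof of (25).

These examples yield the classification announced in Sec. 1.

**Theorem 2.** *Fix $N_r\ge1$ and $N_t>N_e\ge1$.*

*(a) If $N_t=N_r+N_e$, every regular family has $C_s=R^\star$ for all large $P$.*

*(b) If $N_t>N_r+N_e$, every regular family has $C_s-R^\star=O(1/P)$. Some regular family has $C_s-R^\star\ge c'/P$ for a constant $c'>0$ and all large $P$.*

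*(c) If $N_t<N_r+N_e$, some regular family has $\liminf_{P\to\infty}(C_s-R^\star)\ge\log2$.*

*Proof.* Part (a) follows from Theorem 1 and Remark 2. The upper bound in (b) follows from (11) and Remark 2.

For the lower bounds we add transmit antennas to the examples. Each new antenna has its own power limit $p$, and the old power limit is kept on the old antennas. A new antenna is heard with unit gain only by a new IR antenna, only by a new antenna at every ER, or by nobody. We raise the energy demands by what the new antennas supply at full power.

An antenna of the first kind raises $C_s$ by at least $\log(1+p)$. By the chain rule, it raises $R^\star$ by at most that amount. The other two kinds neither lower $C_s$ nor raise $R^\star$. So the gap does not shrink.

For (b), add $N_r-1$, $N_e-1$ and $N_t-N_r-N_e-1$ antennas of the three kinds to Example 3. For (c), add $N_t-N_e-1$ and $N_e-1$ antennas of the first two kinds to Example 2, and let any remaining IR antennas receive only noise. Both families are regular. ∎

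To conclude, optimized Gaussian AN is exactly capacity-achieving at high power in the cases of Theorem 1 and Corollary 1. Among configurations with $N_t>N_e$, only $N_t=N_r+N_e$ guarantees this for every regular family. We have not determined the capacity below the threshold (15). For general non-colluding ERs with spare transmit antennas, we have determined it only to within $O(1/P)$.

## 5. APPENDIX

**Proof of Lemma 1.** Let $\Gamma=E^{-1}-I$, $\hat X=\mathbb E[X\mid Y_E]$ and $\mathcal M=\frac1n\mathbb E[(X-\hat X)(X-\hat X)^H]$. A larger $E$ is a degraded receiver, so $f$, $g$ and $L$ are nonincreasing.

We use the following result [13, Lemma 4]; see also [14]. For a real random vector $\mathbf x$ and independent standard Gaussian noise $\mathbf n$, the function $\Gamma\mapsto I(\mathbf x;\Gamma^{1/2}\mathbf x+\mathbf n)$ is concave on the semidefinite cone. Its gradient is half the minimum mean-square error matrix. By truncation and continuity, finite second moments suffice.

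Applied to the real form of $X$ for each value of $\omega$, this gives the concavity of $g$. Applied unconditionally, it gives $\mathrm df=\operatorname{Tr}(\mathcal M\,\mathrm d\Gamma)$. Therefore

$$\delta(E;\Delta)=\int_0^1\operatorname{Tr}(\Delta J(E+t\Delta))\,\mathrm dt,\qquad J(E)=E^{-1}(E-\mathcal M)E^{-1}.\tag{26}$$

The linear estimate $E\Gamma^{1/2}Y_E$ has average error covariance $E$. By orthogonality,

$$J(E)=\tfrac1n\mathbb E[\xi\xi^H]\succeq0,\qquad\xi=E^{-1}\hat X-\Gamma^{1/2}Y_E.$$

It remains to show that $J$ is nonincreasing. This is the martingale property of the Föllmer drift [17], which we check directly. A receiver $E'\preceq E$ is equivalent to the pair $(Y_E,Y')$, where $Y'=\Omega^{1/2}X+N'$ and $\Omega=E'^{-1}-E^{-1}$. Its variable $\xi'$ is

$$\xi'=(E^{-1}+\Omega)\,\mathbb E[X\mid Y_E,Y']-\Gamma^{1/2}Y_E-\Omega^{1/2}Y'.$$

Thus $\mathbb E[\xi'\mid Y_E]=\xi$, which gives $J(E')\succeq J(E)$. The remaining claims follow from (26). ∎

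**Proof of Lemma 2.** Let $B_2$, $\Gamma_0$ and $\Gamma_j$ be the lower-right blocks of $B$, $E_0^{-1}-I$ and $E_j^{-1}-I$. By (13), $I-F_j=\phi(\Gamma_j)$ for $j\ge0$, where $\phi(t)=t/(1+t)$ is operator monotone. Set $Q=\phi(B_2/2)/100$.

For $j\ge1$, the bound $E_j\preceq I$ and (12) give

$$V_jM_jV_j^H\preceq I-F_j\preceq\phi(\kappa B_2)\preceq2\kappa\,\phi(B_2/2)=200\kappa Q.$$

Hence $V_jM_0V_j^H\preceq Q$. By (14) and convexity, the same holds for $j=0$.

Write $\tilde V_j=[I;V_j]$. From $\tilde V_jM_j\tilde V_j^H\preceq I$ we get $\tilde V_j^H\tilde V_j\preceq M_j^{-1}\preceq\frac12M_0^{-1}$ for $j\ge1$. By convexity, $\tilde V_0^H\tilde V_0\preceq\frac12M_0^{-1}$ as well.

Let $H_2$ be the lower block of $H$, and let $\Xi=H^H\tilde V_0$, which is square. The identity $(I+HH^H)\tilde V_0=[M_0^{-1};0]$ yields

$$H_2\Xi=-V_0,\qquad\Xi^H\Xi=M_0^{-1}-\tilde V_0^H\tilde V_0\succeq\tfrac12M_0^{-1}.$$

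Therefore

$$\Gamma_0=H_2H_2^H=V_0(\Xi^H\Xi)^{-1}V_0^H\preceq2Q\preceq B_2/2.$$

This gives $I-F_0\preceq\Gamma_0\preceq2Q$. Finally, (12) gives $\Gamma_j\succeq B_2-\Gamma_0\succeq B_2/2$, so $I-F_j\succeq100Q$ for $j\ge1$. ∎
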